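# Belief Change by Minimal Surprise: How Many Distributions Does It Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Straccia and Casini revise a belief by minimising surprise with respect to a probability distribution shared by all beliefs. They also show that every AGM operator can be represented in this way, but the distribution they construct depends on the belief. We determine how far this dependence can be reduced. For classical propositional logic on $n$ letters, with $N=2^n$ worlds, we count the distributions needed to reproduce an operator on all consistent beliefs and inputs. As $n\to\infty$:

(i) over operators satisfying Parikh's relevance axiom, in its weak or its strong form, the least possible number is $(2+o(1))\,2^{N/2}$;

(ii) Dalal's operator needs $(2-e^{-1/2}+o(1))\,n\,2^{N/2}$ distributions; and

(iii) over all AGM operators, the largest number is $(1-o(1))\,2^{N-1}$.

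The best single distribution reproduces Dalal's operator on a fraction $e^{-1/2}+o(1)$ of all beliefs, and the uniform distribution attains this.

## 1. Introduction

A *knowledge measure* (KM) assigns to a formula the amount of information it conveys [13]. In [14], Straccia and Casini take this amount to be the surprise $-\log_2\mathbb P(\phi)$ under a distribution $\mathbb P$ over worlds. When new information contradicts the current belief, their revision operator selects the least surprising models of that information. Their central result is that KM-based operators and AGM operators [1] coincide.

The order of quantifiers matters here. The framework has one distribution common to all beliefs [14, Remark 4], whereas the representation first fixes a belief and then builds a distribution for it [14, Proposition 13]. That one distribution cannot always do for all beliefs already follows from work of Freund and Lehmann [7]. This leaves open whether a modest stock of distributions would do, at least for the operators in common use.

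**Contribution.** We call the least size of such a stock the *prior number* $\rho$ of an operator. There are $2^N-1$ consistent beliefs on $N=2^n$ worlds, so [14] gives $\rho\le 2^N-1$. We prove the following matching lower and upper bounds, as $n\to\infty$.

| Operators | Prior number |
|---|---|
| cheapest operator satisfying Parikh's axiom | $2^{N/2+1}+O(n\,3^{N/4})$ |
| Dalal's operator | $(2-e^{-1/2}+o(1))\,n\,2^{N/2}$ |
| most expensive AGM operator | $(1-o(1))\,2^{N-1}$ |

Thus an agent who leaves unrelated beliefs untouched needs doubly exponentially many distributions. For the first row we construct a new operator. It is strongly relevant, treats all literals alike, and is cheaper than Dalal's by a factor of order $n$. We also determine the fraction of beliefs on which Dalal's operator can be matched with $\Theta(N^k)$ distributions, for each fixed $k$.

Section 2 fixes notation and Section 3 introduces the prior number. Section 4 presents the bounds for relevant operators and for Dalal's. Section 5 discusses earlier work and open questions. All proofs are in the appendix.

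## 2. Background

Let $\Sigma=\{p_1,\dots,p_n\}$ with $n\ge3$, let $W=\{0,1\}^n$ be the set of worlds, and let $N=2^n$. We identify a formula with its set of models. *Beliefs* $K$ and *inputs* $X$ are non-empty subsets of $W$. All asymptotics refer to $n\to\infty$.

In any cube, $d$ is the Hamming distance and $\operatorname{nb}(K)=\{w\mid d(w,K)\le1\}$. The set $\operatorname{nb}(w)=\operatorname{nb}(\{w\})$ is the *ball* around $w$. Two distinct balls share at most two points. An *edge in direction $i$* is a pair of points that differ only in coordinate $i$. The *antipode* $\bar w$ differs from $w$ in every coordinate.

Let $V=\{0,1\}^{n-1}$. For $y\in V$ and $b\in\{0,1\}$, the world $y^{i,b}$ is obtained by inserting $b$ in position $i$. For $A\subseteq V$ we put
$$A^{i,b}=\{y^{i,b}\mid y\in A\},\qquad A^{i,*}=A^{i,0}\cup A^{i,1},\qquad H_{i,b}=V^{i,b}.$$
So $A^{i,b}$ is the conjunction of a literal with a formula in the other letters, and $H_{i,b}$ is a *half-cube*. A set $A\subseteq V$ is *dominating* if $\operatorname{nb}(A)=V$.

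By [9], an *AGM revision operator* $\star$ is given by one total preorder $\le_K$ on $W$ for each belief $K$. The minimal worlds of $\le_K$ are exactly those of $K$, and $K\star X=\min_{\le_K}X$. *Dalal's operator* $\star_D$ [6] orders worlds by $d(\cdot,K)$.

A set of assignments *splits* if it is a product $A\times B$ along a partition of its letters into two non-empty parts. Parikh's axiom [10] has a weak and a strong reading [12]. Consider a partition $(\Gamma,\Delta)$ of $\Sigma$ into non-empty parts, a belief $K=A\times B$, and an input $X=C\times\{0,1\}^\Delta$. Write $\pi$ for projection.

**Definition 1.** An AGM operator $\star$ is

- *weakly relevant* if $\pi_\Delta(K\star X)=B$ in every such situation in which $A$ depends on all letters of $\Gamma$;
- *strongly relevant* if $K\star X=\pi_\Gamma\big((A\times\{0,1\}^\Delta)\star X\big)\times B$ in every such situation.

Strong relevance implies weak relevance. Dalal's operator is strongly relevant because distances add over the two parts.

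Let $G$ be the group of the $2^nn!$ maps of $W$ that permute coordinates and complement some of them. These are the substitutions of [13]. An operator is *neutral* if $gK\star gX=g(K\star X)$ for all $g\in G$.

We use one deep result from combinatorics.

**Proposition 1** (Kahn and Park [8, Theorem 1.1]). *As $m\to\infty$, the $m$-dimensional cube graph has $(1+o(1))\,2m\,2^{2^m/4}$ maximal independent sets.*

## 3. The prior number of an operator

All our distributions are strictly positive. Nothing is lost by this: AGM requires $K\star\{w\}=\{w\}$, and KM-revision never returns a world of probability zero. For such a distribution $\mathbb P$, KM-revision is [14, Proposition 20]
$$
K\star_{\mathbb P}X=\begin{cases}K\cap X&\text{if }K\cap X\ne\emptyset,\\ \text{the most probable worlds of }X&\text{otherwise.}\end{cases}
$$
For $q\colon W\to\mathbb N$, we write $\mathbb P[q]$ for the distribution proportional to $2^{-q}$.

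**Definition 2.** Given an AGM operator $\star$, a distribution $\mathbb P$ *serves* $K$ if $K\star_{\mathbb P}X=K\star X$ for all inputs $X$. The *prior number* $\rho(\star)$ is the least size of a set of distributions that contains, for every belief, one that serves it.

**Proposition 2.** *$\mathbb P$ serves $K$ iff, for all $u,v\notin K$, we have $u\le_Kv\iff\mathbb P(u)\ge\mathbb P(v)$.*

**Example 1** (Running example). Let $f,s,r$ stand for "the bird flies", "the bird swims" and "it rains". One agent believes $f\wedge\neg r$, another believes $\neg f\wedge\neg r$, and both learn $r$. With a common distribution, both move to the most probable $r$-worlds. So the rain makes at least one of them give up an opinion about the bird.

**Remark 1.** By the Harper identity, a distribution reproduces the revisions of $K$ iff it reproduces the corresponding contractions. Our bounds therefore apply to KM-contraction too.

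A distribution is unconstrained on $K$ itself. For arbitrary operators, this freedom saves a factor of two and asymptotically no more.

**Proposition 3.** *Every AGM operator has $\rho(\star)<2^{N-1}$. There are AGM operators with $\rho(\star)\ge(1-o(1))\,2^{N-1}$.*

## 4. The cost of relevance

### 4.1. A lower bound

The conflict in Example 1 arises for any two beliefs $A^{n,0}$, which gives $2^{N/2}-1$ distributions at once. The exact constant requires more, since each of the $2n$ literals contributes such a family and one distribution may serve several families.

**Proposition 4.** *Every weakly relevant operator satisfies*
$$\rho(\star)\ \ge\ \max\{\,2^{N/2}-1,\ \ 2^{N/2+1}-6n\,3^{N/4}\,\}.$$

**Remark 2.** A small stock does not even achieve relevance approximately. With $t$ distributions, revising the beliefs $A^{n,0}$ by $p_n$ has at most $t$ outcomes $M^{n,1}$. By Hoeffding's inequality, at most a fraction $t\,e^{-\varepsilon^2N}$ of the sets $A$ agree with one of these sets $M$ on a proportion $\frac12+\varepsilon$ or more of $V$. Hence, if $t=2^{o(N)}$, then for almost every $A$ the new opinion on the other letters matches the old one hardly better than chance.

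### 4.2. An optimal relevant operator

Call $S\subseteq W$ *symmetric* if it is closed under taking antipodes. Every half-cube contains one world from each antipodal pair. So, as $S$ ranges over the $2^{N/2}$ symmetric sets, its trace on any given half-cube takes every possible value exactly once. For a symmetric $S$ and a world $c$, let
$$
q_{S,c}(w)=\begin{cases}0&\text{if }w\in S,\\ 1+d(w,c)&\text{otherwise.}\end{cases}
$$
The distribution $\mathbb P[q_{S,c}]$ can take care of $n$ beliefs at once, one for each literal true in $c$.

**Example 2** (Running example cont.). Order the letters as $f,s,r$. Take $S=W\setminus\{001,110\}$ and $c=000$. The worlds of $S$ have weight $8$, while $001$ and $110$ have weights $2$ and $1$. Consider the beliefs
$$(f\vee s)\wedge\neg r,\qquad (s\to r)\wedge\neg f,\qquad (f\to r)\wedge\neg s .$$
In each case, revising by the negation of one conjunct preserves the other conjunct.

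Two antipodal centres $c,\bar c$ for each $S$ cover all $2n$ literals. Strong relevance also requires $A^{i,0}$, $A^{i,1}$ and $A^{i,*}$ to be revised consistently with each other. We achieve this by choosing the centres equivariantly under $G$.

**Proposition 5.** *There are neutral, strongly relevant AGM operators with $\rho(\star)\le2^{N/2+1}+o(3^{N/4})$.*

Since $3^{1/4}<2^{1/2}$, Propositions 4 and 5 match up to a doubly exponentially small relative error.

**Corollary 1.** *The minimum of $\rho$ over weakly relevant operators is $2^{N/2+1}+O(n\,3^{N/4})$. The same holds for the minimum over neutral, strongly relevant operators.*

### 4.3. Dalal's operator

**Proposition 6.** *Dalal's operator satisfies*
$$\boxed{\ \rho(\star_D)=\big(2-e^{-1/2}+o(1)\big)\,n\,2^{2^{n-1}}\ }$$

The constant arises as follows. One distribution serves all beliefs with the same set $\operatorname{nb}(K)$. By Proposition 1 there are at most about $2n\,2^{N/2}$ such sets, which is also about the number of beliefs $A^{i,b}$. Apart from rare exceptions, two of the latter can share a distribution only if they have the forms $A^{i,0}$ and $A'^{\,i,1}$ with both $A$ and $A'$ dominating. A random set is dominating with probability tending to $e^{-1/2}$, and almost all dominating sets can indeed be paired off.

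### 4.4. Serving most beliefs

The beliefs responsible for Proposition 6 are rare among all subsets of $W$. If we only ask to serve most beliefs, the achievable fraction rises in steps. Let
$$\theta_k=e^{-1/2}\sum_{j=0}^k\frac{1}{2^j\,j!},\qquad\text{so that}\quad\theta_0\approx0.607,\quad\theta_1\approx0.910,\quad\theta_2\approx0.986 .$$

**Proposition 7.** *Fix $k\ge0$ and consider Dalal's operator. Some set of at most $\sum_{j\le k}\binom Nj$ distributions serves a fraction $\theta_k-o(1)$ of all beliefs. For $k=0$, the uniform distribution does so. Any set of $o(N^{k+1})$ distributions serves a fraction at most $\theta_k+o(1)$.*

In particular, no set of $o(N)$ distributions does asymptotically better than the uniform one, which underlies the original KM of [13].

### 4.5. Unequal weights

The exponent $N/2$ is not an upper bound for distance-based relevant operators. Let $\star_\lambda$ be defined like $\star_D$, except that a disagreement on $p_i$ costs $\lambda_i>0$. This operator is strongly relevant as well.

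**Proposition 8.** *If $\lambda_1<\lambda_2<\lambda_i$ for all $i\ge3$, then $\rho(\star_\lambda)\ge6^{N/4-1}>\frac16\,2^{0.646N}$.*

## 5. Conclusions, related and future work

The representation theorem of [14] must be read one belief at a time. For a relevant operator, the choice of distribution has to carry at least about $N/2$ bits of information on the belief, which is half of its truth table, and this is attained. Our bounds count distributions. They do not bound the size of a program that computes a distribution from the belief.

**Closely related work.** Freund and Lehmann [7] characterise the AGM operators whose response to a contradicting input does not depend on the belief. For consistent beliefs on our finite alphabet, these are the operators with $\rho=1$. They prove that such operators can imitate any AGM operator on one fixed theory, and they note the tension with retaining old beliefs that Example 1 illustrates. Operators generated by one fixed ordering also appear in [4], and in [2] under the name *uniform revision*. Aravanis, Peppas and Williams [3] establish qualitative conflicts between Parikh's axiom and postulates for iteration. Peppas, Williams and Antoniou [11] address the cost of specifying a preorder for every belief by giving operators with short descriptions. We know of no earlier estimate of the number of fixed orderings needed to reproduce an operator.

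On the combinatorial side, the count of maximal independent sets is due to Kahn and Park [8]. The link between closed neighbourhoods and maximal independent sets, used in Lemma 3, was observed for grids by Howroyd, as reported in [5].

**Future work.** We leave open (i) the exact growth rate of $\rho(\star_\lambda)$ for distinct weights; (ii) the true size of the error term in Corollary 1; and (iii) the analogous counts when beliefs are restricted to a fragment, such as Horn formulae.

## Appendix A. Proofs

**Proposition 2.** *$\mathbb P$ serves $K$ iff it reproduces $\le_K$ outside $K$.*

*Proof.* For necessity, revise by $\{u,v\}$. For sufficiency, both operators return $K\cap X$ when this is non-empty. Otherwise they minimise the same preorder on $X$. ∎

**Proposition 3.** *Always $\rho(\star)<2^{N-1}$, and this is asymptotically attained.*

*Proof.* Every distribution serves $W$. Pair each other belief $K$ with $W\setminus K$. By Proposition 2, the two impose conditions on disjoint sets of worlds, so one distribution serves both. This uses $2^{N-1}-1$ distributions.

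For the lower bound, order each set $W\setminus K$ linearly, independently and uniformly at random. Let $t=\lceil N/15\rceil$. If two complements share at least $t$ worlds, their orders agree there with probability at most $1/t!$. Since $4^N/t!\to0$, for large $n$ some choice of orders has no such agreeing pair.

Among any three beliefs of size at most $3N/5$, the complements have total size at least $6N/5$. Their pairwise intersections then have total size at least $N/5$, so one has size at least $t$. Hence a distribution serves at most two such beliefs, and there are $(1-o(1))2^N$ of them. ∎

**Lemma 1.** *Let $\star$ be weakly relevant.*

(a) *If $\mathbb P$ serves $A^{i,b}$, then $A^{i,1-b}$ is the set of most probable worlds of $H_{i,1-b}$.*

(b) *If $\mathbb P$ serves $A^{i,0}$ and $A'^{\,i,1}$, and both $A$ and $A'$ depend on all $n-1$ coordinates, then $A\cup A'=V$.*

*Proof.* (a) Weak relevance with $\Gamma=\{p_i\}$ gives $A^{i,b}\star H_{i,1-b}=A^{i,1-b}$.

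(b) Suppose $y\notin A\cup A'$, and let $X=\{y^{i,0},y^{i,1}\}$. Weak relevance with $\Delta=\{p_i\}$ gives $A^{i,0}\star X=\{y^{i,0}\}$ and $A'^{\,i,1}\star X=\{y^{i,1}\}$. Both would have to be the set of most probable worlds of $X$. ∎

**Proposition 4.** *Weak relevance implies $\rho(\star)\ge2^{N/2}-1$ and $\rho(\star)\ge2^{N/2+1}-6n\,3^{N/4}$.*

*Proof.* By Lemma 1(a), a distribution serves at most one belief $A^{i,b}$ for each pair $(i,b)$. This gives the first bound.

Call $A\subseteq V$ *typical* if in every direction there are an edge inside $A$, an edge disjoint from $A$, and an edge with exactly one end in $A$. A typical set depends on all coordinates. Each direction of $V$ has $N/4$ edges, and they are disjoint. So at most $3n\,3^{N/4}$ sets are not typical.

We claim that a distribution $\mathbb P$ serves $A^{i,b}$ for at most $n$ triples $(i,b,A)$ with $A$ typical. This is clear if no index $i$ occurs with both values of $b$. Otherwise $\mathbb P$ serves some $A^{i,0}$ and $A'^{\,i,1}$ with $A,A'$ typical. By Lemma 1(b), $A\cup A'=V$. By Lemma 1(a), every edge of $W$ in direction $i$ therefore has an end that is most probable in its own half-cube $H_{i,0}$ or $H_{i,1}$.

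Suppose $\mathbb P$ also serves $B^{j,b}$, with $j\ne i$ and $B$ typical. Then $M=B^{j,1-b}$ is the set of most probable worlds of $H_{j,1-b}$. Inside $H_{j,1-b}$, choose an edge in direction $i$ disjoint from $M$. Let $u$ be an end of it that is most probable in $H_{i,u_i}$. As $M$ contains an edge in direction $i$, some $v\in M$ has $v_i=u_i$. Then $\mathbb P(u)\ge\mathbb P(v)$, so $u\in M$, a contradiction. In this case $\mathbb P$ serves only two triples, and the claim follows.

There are at least $2n(2^{N/2}-3n\,3^{N/4})$ triples. Dividing by $n$ gives the second bound. ∎

**Proposition 5.** *Some neutral, strongly relevant operators have $\rho(\star)\le2^{N/2+1}+o(3^{N/4})$.*

*Proof.* **Step 1: centres.** Let $\iota\in G$ be the antipodal map. It commutes with all of $G$. Call a symmetric set *rigid* if its stabiliser in $G$ is $\{\mathrm{id},\iota\}$.

Every $g\in G$ acts affinely on the space $\mathbb F_2^n/\langle(1,\dots,1)\rangle$ of the $N/2$ antipodal pairs. As $n\ge3$, only $\mathrm{id}$ and $\iota$ act trivially. Any other $g$ fixes at most $N/4$ pairs, so it has at most $N/4+N/8$ cycles. Hence at most $|G|\,2^{3N/8}$ symmetric sets are not rigid.

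Assign an antipodal pair $Z(S)$ to each rigid $S$, in such a way that $Z(gS)=gZ(S)$ for all $g\in G$. To do so, choose $Z$ freely on one member of each orbit and transport it. This is well defined because the stabiliser preserves every antipodal pair.

For $K=A^{i,b}$, let $S_K$ be the unique symmetric set with $S_K\cap H_{i,1-b}=A^{i,1-b}$. If $\tau_i$ complements coordinate $i$, then $S_{A^{i,1}}=\tau_iS_{A^{i,0}}$. Call $(i,A)$ *special* if $A$ does not split and these two sets are rigid.

For special $(i,A)$, let $c_K$ be the member of $Z(S_K)$ in $H_{i,b}$. Equivariance gives $c_{A^{i,1}}=\tau_ic_{A^{i,0}}$. Deleting coordinate $i$ from either centre thus leaves the same $z\in V$. Put
$$
q_{i,A}(y)=\begin{cases}0&\text{if }y\in A\text{ or }\bar y\in A,\\1+d(y,z)&\text{otherwise.}\end{cases}
$$

**Step 2: the operator.** Set $K\star X=K\star_{\mathbb P_K}X$, with $\mathbb P_K$ chosen by type.

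- Type I: $K=A^{i,b}$ with $(i,A)$ special. Take $\mathbb P[q_{S_K,c_K}]$.
- Type II: $K=A^{i,*}$ with $(i,A)$ special. Take $\mathbb P[q]$, where $q(y^{i,0})=q(y^{i,1})=q_{i,A}(y)$.
- Type III: $K$ does not split. Take the uniform distribution.
- Type IV: all other $K$. Take $\mathbb P[d(\cdot,K)]$, which gives Dalal's revision.

A belief of type I or II splits only along $\{p_i\}$ and $\Sigma\setminus\{p_i\}$, since any other splitting would project to a splitting of $A$. So $i$ is determined and the definition is unambiguous. Each $K$ receives a total preorder with minimal set $K$, so $\star$ is an AGM operator. The types and the distributions are equivariant under $G$, so $\star$ is neutral.

**Step 3: strong relevance.** Consider a situation as in Definition 1. If $K\cap X\neq\emptyset$, both sides of the required identity equal $K\cap X$. So assume $K\cap X=\emptyset$. Type III does not occur, as $K$ splits.

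Let $K$ be of type I or II, with special pair $(i,A)$. If $\Gamma=\{p_i\}$, then $K=A^{i,b}$ and $X=H_{i,1-b}$. We get $K\star X=S_K\cap H_{i,1-b}=A^{i,1-b}$, as required.

If $\Delta=\{p_i\}$, then $X=C^{i,*}$ with $C\cap A=\emptyset$. Let $M$ be the set of minimisers of $q_{i,A}$ on $C$. By definition, $A^{i,*}\star X=M^{i,*}$. For $K=A^{i,b}$ and $y\in C$, the world $y^{i,b}$ lies in $S_K$ iff $\bar y\in A$, while $y^{i,1-b}\notin S_K$. Hence
$$q_{S_K,c_K}(y^{i,b})=q_{i,A}(y)<2+d(y,z)=q_{S_K,c_K}(y^{i,1-b}).$$
So $A^{i,b}\star X=M^{i,b}$, as required.

Now let $K=A\times B$ be of type IV. We show that $K_0=A\times\{0,1\}^\Delta$ is of type IV too. It splits, so otherwise it is of type I or II, and its factor on $n-1$ letters does not split. That factor is not a full cube, so it is $A$. But then $K$ is of type I or II, a contradiction. Thus both $K$ and $K_0$ are revised by Dalal's operator, which is strongly relevant.

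**Step 4: counting.** Type I uses at most two distributions per symmetric set, hence at most $2^{N/2+1}$. A distribution of type II is determined by $i$, $z$ and a symmetric subset of $V$, which gives at most $nN2^{N/4}$. Type III uses one.

For type IV we count beliefs. At most $N2^{4+N/4}$ beliefs have a splitting with at least two letters on both sides. Each remaining one is $A^{i,0}$, $A^{i,1}$ or $A^{i,*}$ with $(i,A)$ not special. For each $i$, at most $N2^{2+N/4}$ sets $A$ split, and at most $|G|2^{3N/8}$ give a non-rigid set.

Types II–IV together therefore use at most $2^{3N/8+O(n\log n)}$ distributions. This is $o(3^{N/4})$, since $2^3<3^2$. ∎

The next lemma is a standard moment computation.

**Lemma 2.** *For a uniformly random $A\subseteq\{0,1\}^m$, the number of points outside $\operatorname{nb}(A)$ has mean $1/2$. As $m\to\infty$, it converges in distribution to a Poisson variable of mean $1/2$.*

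*Proof.* A set $F$ of $j$ points avoids $\operatorname{nb}(A)$ with probability $2^{-|\operatorname{nb}(F)|}$, and
$$j(m+1)-j(j-1)\le|\operatorname{nb}(F)|\le j(m+1).\tag{1}$$
The upper bound is attained when the points are at mutual distance at least $3$. For fixed $j$, this holds for all but a fraction $O(m^22^{-m})$ of the sets $F$. So the mean is $1/2$, and the $j$-th factorial moment tends to $2^{-j}$. The method of moments completes the proof. ∎

Call $U\subseteq W$ a *neighbourhood* if $U=\operatorname{nb}(K)$ for some belief $K$.

**Lemma 3.** *For Dalal's operator, $\mathbb P[d(\cdot,U)]$ serves every $K$ with $\operatorname{nb}(K)=U$. There are at most $(2+o(1))\,n\,2^{N/2}$ neighbourhoods.*

*Proof.* For $w\notin K$ we have $d(w,K)=1+d(w,U)$. The first claim follows by Proposition 2.

Form a bipartite graph on $W\times\{0,1\}$ by joining $(u,0)$ to $(v,1)$ when $d(u,v)\le1$. The map $(u,b)\mapsto(u,\,b+\sum_iu_i\bmod2)$ is an isomorphism onto the $(n+1)$-cube. For $U=\operatorname{nb}(K)$, the set
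$$I_U=\{(u,0)\mid\operatorname{nb}(u)\subseteq U\}\cup\{(v,1)\mid v\notin U\}$$
is independent. It is also maximal. If $(u,0)\notin I_U$, it is adjacent to some $(v,1)$ with $v\notin U$. If $(v,1)\notin I_U$, it is adjacent to some $(u,0)$ with $u\in K$, and this vertex is in $I_U$.

Since $I_U$ determines $U$, Proposition 1 with $m=n+1$ gives the bound. ∎

**Proposition 6.** *$\rho(\star_D)=(2-e^{-1/2}+o(1))\,n\,2^{N/2}$.*

*Proof.* By Lemma 2, the number of dominating subsets of $V$ is $D=(e^{-1/2}+o(1))2^{N/2}$.

**Lower bound.** Call $A\subseteq V$ *generic* if

- it is typical, as in the proof of Proposition 4;
- at most $n$ points lie outside $\operatorname{nb}(A)$; and
- in every direction, more than $n$ edges are disjoint from $A$.

The second condition fails with probability at most $1/(2n)$, by Markov's inequality. The number of disjoint edges in one direction is binomial with parameters $N/4$ and $1/4$. So the number of generic sets is $T=(1-o(1))2^{N/2}$.

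*Claim 1. If $A,A'$ are generic and $i\ne j$, no distribution serves both $K=A^{i,b}$ and $K'=A'^{\,j,b'}$.*

Let $M=A'^{\,j,1-b'}$. It consists of the worlds of $H_{j,1-b'}$ at distance $1$ from $K'$. Inside $H_{j,1-b'}$, more than $n$ edges $\{y^{i,0},y^{i,1}\}$ are disjoint from $M$. At least one of them has $y\in\operatorname{nb}(A)$. This edge has an end $u$ with $d(u,K)=1$, namely $y^{i,1-b}$ if $y\in A$ and $y^{i,b}$ otherwise.

Since $M$ contains an edge in direction $i$, some $v\in M$ has $v_i=1-b$. Neither $u$ nor $v$ lies in $K\cup K'$, and
$$d(u,K)=1\le d(v,K),\qquad d(v,K')=1<d(u,K').$$
Serving $K$ requires $\mathbb P(u)\ge\mathbb P(v)$, while serving $K'$ requires $\mathbb P(u)<\mathbb P(v)$. This proves the claim.

*Claim 2. If $A,A'$ are generic and one distribution serves $A^{i,0}$ and $A'^{\,i,1}$, then both sets are dominating.*

Suppose $d(y,A)\ge2$, and choose $x$ with $d(x,A)=1$. By Lemma 1(b), $x,y\in A'$. The worlds $x^{i,0}$ and $y^{i,0}$ lie outside both beliefs. They are both at distance $1$ from $A'^{\,i,1}$, but at different distances from $A^{i,0}$. This contradicts Proposition 2. The argument for $A'$ is symmetric.

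Give each triple $(i,b,A)$ with $A$ generic the weight $1/2$ if $A$ is dominating, and the weight $1$ otherwise. By Lemma 1(a) and the two claims, a distribution serves total weight at most $1$. Hence
$$\rho(\star_D)\ge2n(T-D/2)=(2-e^{-1/2}-o(1))\,n\,2^{N/2}.$$

**Upper bound.** We start from one distribution per neighbourhood and merge pairs of them. For dominating $A$, let
$$U(i,b,A)=\operatorname{nb}(A^{i,b})=H_{i,b}\cup A^{i,1-b}.$$
For any $A\subseteq V$, let $O(A)$ be the union of the balls contained in $A$.

*Claim 3. If $\operatorname{nb}(K)=U(i,b,A)$, then $(A\setminus O(A))^{i,b}\subseteq K$.*

Let $y\in A\setminus O(A)$. Since $y^{i,1-b}\in\operatorname{nb}(K)$, the set $K$ contains $y^{i,b}$ or some $x^{i,1-b}$ with $d(x,y)\le1$. In the second case, $\operatorname{nb}(x)^{i,1-b}\subseteq U(i,b,A)$. Then $y\in\operatorname{nb}(x)\subseteq A$, contradicting $y\notin O(A)$.

Call $A$ *irregular* if there are $x,y\in V$ with $1\le d(x,y)\le4$ such that the indicator of $A$ is constant on each of the two sets $\operatorname{nb}(x)$ and $\operatorname{nb}(y)\setminus\operatorname{nb}(x)$. Otherwise call it *regular*. The two sets are disjoint, the first has size $n$, and the second has size at least $n-2$. So the fraction of irregular sets is at most
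$$2^{n-1}n^4\cdot2^{1-n}\cdot2^{3-n}=o(1).$$
For a regular dominating set $A$, define
$$A'=(V\setminus A)\cup O(A).$$

*Claim 4. The set $A'$ is dominating and $O(A')=O(A)$. The map $A\mapsto A'$ is injective.*

Every ball either meets $V\setminus A$ or lies in $O(A)$, so $A'$ is dominating. Clearly $O(A)\subseteq O(A')$. For the converse, suppose $\operatorname{nb}(y)\subseteq A'$ but $\operatorname{nb}(y)\not\subseteq A$. As $A$ is dominating, $\operatorname{nb}(y)$ meets $A\cap A'=O(A)$. So it meets a ball $\operatorname{nb}(x)\subseteq A$, with $1\le d(x,y)\le2$. There are two cases.

- If it meets a second such ball $\operatorname{nb}(x')$, then $d(x,x')\le4$, and $x,x'$ show that $A$ is irregular.
- If not, then $\operatorname{nb}(y)\setminus\operatorname{nb}(x)\subseteq V\setminus A$, and $x,y$ show that $A$ is irregular.

Hence $O(A')=O(A)$. Injectivity follows from $A=(V\setminus A')\cup O(A')$.

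*Claim 5. One distribution serves every $K$ whose neighbourhood is $U(i,0,A)$ or $U(i,1,A')$.*

Let $L=(V\setminus A)^{i,1}\cup(V\setminus A')^{i,0}$. Take $\mathbb P[q]$, where $q$ is the indicator of $L$.

Suppose $\operatorname{nb}(K)=U=U(i,0,A)$. Worlds of $U\setminus K$ are at distance $1$ from $K$. Worlds outside $U$ are at distance exactly $2$, since $U$ contains a half-cube. We have $V\setminus A'=A\setminus O(A)$, so Claim 3 gives
$$L\setminus K=(V\setminus A)^{i,1}=W\setminus U.$$
By Proposition 2, the distribution serves $K$. The case $U(i,1,A')$ is symmetric, because $V\setminus A=A'\setminus O(A')$ by Claim 4.

Let $R=(e^{-1/2}+o(1))\,n\,2^{N/2}$ be the number of pairs $(i,A)$ with $A$ regular and dominating. By Claim 4, they give $2R$ distinct triples $(i,0,A)$ and $(i,1,A')$. Two distinct triples can have the same neighbourhood only if it contains two different half-cubes. There are at most $(2n)^22^{N/4}$ such sets, and each arises from at most $2n$ triples.

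So the $R$ distributions of Claim 5 cover at least $2R-8n^32^{N/4}$ neighbourhoods. Use Lemma 3 for each remaining neighbourhood. This gives
$$\rho(\star_D)\le R+(2+o(1))\,n\,2^{N/2}-2R+8n^32^{N/4}=(2-e^{-1/2}+o(1))\,n\,2^{N/2}.\qquad∎$$

**Proposition 7.** *For Dalal's operator and fixed $k$, the fraction $\theta_k-o(1)$ is attained with $\sum_{j\le k}\binom Nj$ distributions, and $o(N^{k+1})$ distributions serve at most $\theta_k+o(1)$.*

*Proof.* Let $K$ be a uniformly random subset of $W$, and let $F(K)=W\setminus\operatorname{nb}(K)$. The empty set has negligible probability. By Lemma 2, $|F(K)|\le k$ with probability $\theta_k+o(1)$. By Lemma 3, all such $K$ are served by the distributions $\mathbb P[d(\cdot,W\setminus F)]$ with $|F|\le k$. For $F=\emptyset$ this is the uniform distribution.

For the converse, fix $J>k$, a distribution $\mathbb P$, and $j$ with $k<j\le J$. Suppose that $\mathbb P$ serves $K$, that $|F(K)|=j$, and that $|K|\le2N/3-J$. Then $\operatorname{nb}(K)\setminus K$ has at least $N/3$ worlds and lies within one level set $L$ of $\mathbb P$. At most three level sets are that large.

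Put $Y=W\setminus L$ and $F=F(K)$. By Proposition 2, $F\subseteq Y$. Moreover $Y\setminus F\subseteq K$ and $\operatorname{nb}(F)\cap K=\emptyset$. For given $L$ and $F$, these last two conditions are either incompatible or have probability $2^{-(|Y|-j)-|\operatorname{nb}(F)|}$. Summing over $F$ and using (1), we get at most
$$\binom{|Y|}{j}\,2^{-(|Y|-j)}\,2^{-j(n+1)+j(j-1)}\le2^{j(j-1)}N^{-j}$$
for each $L$.

So one distribution serves a fraction $O_J(N^{-k-1})$ of all beliefs through sets $K$ with $k<|F(K)|\le J$ and $|K|\le2N/3-J$. A stock of size $o(N^{k+1})$ serves a fraction $o(1)$ in this way. Finally, $|K|>2N/3-J$ has probability $o(1)$, and $|F(K)|>J$ has probability at most $1/(2J)$. Let $n\to\infty$ and then $J\to\infty$. ∎

**Proposition 8.** *If $\lambda_1<\lambda_2<\lambda_i$ for all $i\ge3$, then $\rho(\star_\lambda)\ge6^{N/4-1}$.*

*Proof.* Divide $W$ into $N/4$ squares by fixing $p_3,\dots,p_n$. Consider beliefs that meet each square in one of the six patterns below. The entries $1$, $2$ and $3$ mean that the world is at weighted distance $\lambda_1$, $\lambda_2$ or more than $\lambda_2$ from the belief. Other squares do not affect these entries, since leaving a square costs more than $\lambda_2$.

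| Pattern on $p_1p_2$ | 00 | 10 | 01 | 11 |
|---|---|---|---|---|
| {00} | – | 1 | 2 | 3 |
| {10} | 1 | – | 3 | 2 |
| {01} | 2 | 3 | – | 1 |
| {11} | 3 | 2 | 1 | – |
| {00, 10} | – | – | 2 | 2 |
| {00, 01} | – | 1 | – | 1 |

Fix the pattern $\{00\}$ in one square and choose freely in the others. This gives $6^{N/4-1}$ beliefs. The fixed square supplies reference worlds with entries $1$ and $2$ for all of them. Comparing probabilities with these two worlds shows that, if one distribution serves two of the beliefs, every world outside both has the same entry for both. But any two rows of the table have a column in which they show different numbers. So no distribution serves two of the beliefs. ∎

## References

[1] C. Alchourrón, P. Gärdenfors, D. Makinson. On the logic of theory change: partial meet contraction and revision functions. *J. Symbolic Logic* 50 (1985).

[2] T. Aravanis. On uniform belief revision. *J. Logic and Computation* 30 (2020).

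[3] T. Aravanis, P. Peppas, M.-A. Williams. Incompatibilities between iterated and relevance-sensitive belief revision. *J. Artificial Intelligence Research* 69 (2020) 85–108.

[4] C. Areces, V. Becher. Iterable AGM functions. In *Frontiers in Belief Revision*, Kluwer, 2001.

[5] M. Carr, C. M. Mynhardt, O. R. Oellermann. Enumerating the digitally convex sets of powers of cycles and Cartesian products of paths and complete graphs. arXiv:2008.02781.

[6] M. Dalal. Investigations into a theory of knowledge base revision. *Proc. AAAI*, 1988.

[7] M. Freund, D. Lehmann. Belief revision and rational inference. 1994. arXiv:cs/0204032.

[8] J. Kahn, J. Park. The number of maximal independent sets in the Hamming cube. *Combinatorica* 42 (2022). arXiv:1909.04283.

[9] H. Katsuno, A. Mendelzon. Propositional knowledge base revision and minimal change. *Artificial Intelligence* 52 (1991).

[10] R. Parikh. Beliefs, belief revision, and splitting languages. In *Logic, Language and Computation*, vol. 2, CSLI, 1999.

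[11] P. Peppas, M.-A. Williams, G. Antoniou. Revision operators with compact representations. *Artificial Intelligence* 329 (2024) 104080.

[12] P. Peppas, M.-A. Williams, S. Chopra, N. Foo. Relevance in belief revision. *Artificial Intelligence* 229 (2015).

[13] U. Straccia. How much knowledge is in a knowledge base? Introducing knowledge measures. *Proc. ECAI*, 2020.

[14] U. Straccia, G. Casini. Belief change based on knowledge measures. arXiv:2403.10502.
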